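# ALGORITHMS FOR THE RESOURCE ALLOCATION PROBLEM WITH A HIDDEN BUDGET CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem

$$\text{Maximize } \sum_{i=1}^n x_i \ \text{ subject to } \sum_{i=1}^n f_i(x_i)\le R \text{ and } x_i\text{: nonnegative integers,}$$

where the $f_i$ are nondecreasing and convex, when neither the $f_i$ nor $R$ is known. The only available operation is an exact test of whether a chosen nonnegative integer vector is feasible. Let $N^*$ be the optimal value, assumed finite. For every integer $g\ge1$, we give a deterministic algorithm that finds a feasible solution of value at least $N^*-g$ in $2^{O(n/g^2)}(n\log(N^*+2))^{O(1)}$ time. The exponent $n/g^2$ is optimal up to a constant factor, even for randomized algorithms. Hence the least additive error that can be guaranteed with polynomially many tests is of order $\sqrt{n/\log n}$. The restriction $g\ge1$ is necessary: an exact solution requires $\Omega\big(\binom{N^*+n-1}{n-1}\big)$ tests in the worst case.

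## 1. Introduction

The classical resource allocation problem distributes $N$ units among $n$ activities at least cost:

$$(1.1)\qquad P:\ \text{minimize } z(x)=\sum_{i=1}^n f_i(x_i)\ \text{ subject to } \sum_{i=1}^n x_i=N \text{ and } x_i\text{: nonnegative integers.}$$

For convex $f_i$ it is solved by the incremental method (Fox [9]), and in polynomial time by selection or scaling (Galil and Megiddo [11], Frederickson and Johnson [10], Hochbaum [14]). Katoh, Ibaraki and Mine [15] gave three algorithms for the variant

$$(1.2)\qquad Q:\ \text{maximize } \sum_{i=1}^n x_i\ \text{ subject to } z(x)\le R \text{ and } x_i\text{: nonnegative integers.}$$

Here each $f_i$ is nondecreasing, convex and unbounded on $[0,\infty)$, and $z(0)\le R$. All these methods evaluate the individual functions $f_i$.

In $Q$, unlike $P$, the costs occur only in the constraint. It therefore makes sense to solve $Q$ without ever seeing a cost. For example, we may want to run as many jobs of $n$ types as possible on a machine that only accepts or rejects a proposed load. A *test* submits a nonnegative integer vector $x$ and learns whether $z(x)\le R$. We ask how closely the optimal value $N^*$ can be approached by tests alone, and obtain the following answer.

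1. For every integer $g\ge1$, the value $N^*-g$ is attained deterministically in $2^{O(n/g^2)}(n\log(N^*+2))^{O(1)}$ time, each test counting as one step (Theorem 5.2).
2. Every randomized algorithm attaining $N^*-g$ needs $2^{\Omega(n/g^2)}$ tests in the worst case, once $n/g^2$ exceeds a constant (Theorem 6.1).
3. For $g=0$, a constant fraction of all vectors with sum $N^*$ must be tested in the worst case (Theorem 6.1).

Thus polynomial time gives error $O(\sqrt{n/\log n})$ however large $N^*$ is, and this order is best possible. For fixed $n\ge2$, giving up a single unit reduces the number of tests from order $(N^*)^{n-1}$ to a power of $\log N^*$. We have not tried to optimize the constants, which are large.

Exponential oracle lower bounds for the 0-1 knapsack problem go back to Hausmann, Kannan and Korte [13]. The work closest to our model is that of Messana, Chen, Lodi and Ceselli [18], who study 0-1 programs with unknown knapsack constraints. They prove that a deterministic $(1-\varepsilon)$-approximation needs $\Omega(n^{1/\varepsilon})$ tests, and evaluate learning methods experimentally. We know of no earlier additive guarantee of the above kind, even for 0-1 variables.

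Stronger oracles have received more attention. Convex optimization from membership tests [12, 17] uses real points of high precision. Cohen-Addad et al. [7] minimize a linear function over any 0-1 family with polynomially many comparisons between solutions. Chierichetti et al. [6] and Feige, Feldman and Talgam-Cohen [8] learn a linear set function within $O(\sqrt n)$ from values with bounded error, which is optimal up to a logarithmic factor for polynomially many queries [6]. A test supplies neither values nor arbitrary comparisons, and our functions are nonlinear over ranges that may be exponential in $n$.

We proceed through three algorithms. Algorithm 1 constructs a small set of points that sees a prescribed fraction of the range of every separable convex function on a slice of a box. Algorithm 2 tests these points, and uses each rejection to shrink the box by a comparison with one activity, called the pivot. Algorithm 3 chooses the pivot and applies scaling. Domain reduction and scaling are familiar when function values are available [14, 19]; the difficulty here is to justify a reduction without them.

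## 2. Notations and Basic Concepts

We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$. Logarithms have base 2. Let $e_i$ be the $i$-th unit vector, $1_H$ the indicator vector of $H\subseteq[n]$, $x\circ y$ the coordinatewise product, and $a^+=\max(a,0)$. The *level* of $x$ is $|x|=\sum_i x_i$. A *feasible* point is always a nonnegative integer vector. All numbers computed below are rationals of polynomial length.

Only integer points are tested, so we replace each $f_i$ by its piecewise linear interpolation. The increments

$$(2.1)\qquad d_i(a)=f_i(a+1)-f_i(a),\qquad a=0,1,\dots,$$

are nonnegative and nondecreasing. The incremental method starts from $x^{(0)}=0$ and sets $x^{(k+1)}=x^{(k)}+e_{j_k}$, where $j_k$ attains $\lambda_k=\min_i d_i(x_i^{(k)})$. We use this sequence only in the analysis. Its standard properties are as follows [9, 15].

**Proposition 2.1.** The sequence $\lambda_k$ is nondecreasing, $x^{(k)}$ is feasible if and only if $k\le N^*$, and

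$$(2.2)\qquad d_i(a)\le\lambda_k \ \text{ for } a<x_i^{(k)},\qquad d_i(a)\ge\lambda_k\ \text{ for } a\ge x_i^{(k)}.$$

A *slice* is a nonempty polytope

$$\Pi(l,u,k)=\{y\in\mathbb R^n \mid l\le y\le u,\ |y|=k\}.$$

A vertex of a slice has at most one coordinate strictly between its bounds. In particular, the vertices are integral if $l,u,k$ are. By the constructive form of Carathéodory's theorem, any point of a slice can be written in polynomial time as a convex combination of at most $n$ vertices.

**Subroutine PROBE($y$):** The input is a rational vector $y\ge0$ of integer level $k$. Write $y$ as a convex combination of at most $n$ vertices $q$ of $\Pi(\lfloor y\rfloor,\lceil y\rceil,k)$. Test all these $q$ and all $q+e_i$. If some $q+e_i$ is feasible, return it as a *success*. Otherwise, if some $q$ is infeasible, return it as a *rejection*. Otherwise report that $y$ *passes*.

**Lemma 2.2.** If $y$ passes, then $R-\lambda_k<z(y)\le R$.

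**Proof:** Each $q$ satisfies $R-\min_i d_i(q_i)<z(q)\le R$. Either $q=x^{(k)}$ or $q_i<x_i^{(k)}$ for some $i$, and in both cases $\min_i d_i(q_i)\le\lambda_k$. The lemma follows because $z$ is affine on the box $[\lfloor y\rfloor,\lceil y\rceil]$. □

## 3. Algorithm 1

A finite subset $T$ of a slice $\Pi$ is a *$\rho$-test set* if

$$(3.1)\qquad \max_T\phi-\min_\Pi\phi\ \le\ \rho\,\big(\max_T\phi-\min_T\phi\big)$$

for every function $\phi(y)=\sum_i\phi_i(y_i)$ with continuous convex $\phi_i$. In this section we construct such a set for any $\rho\ge9/8$. The oracle is not used.

We first normalize $\Pi$, which we may assume is not a single point. Replace each bound by the extreme value of that coordinate on $\Pi$. Delete the constant coordinates, and let $n$ count those remaining. Translate the lower bounds to zero, reflect the box through its center if the slice lies above the center, and scale all coordinates by a common factor. These operations preserve separable convexity and give

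$$(3.2)\qquad \Pi=\Pi(0,L,n),\qquad 0<L_i\le n,\qquad |L|\ge2n,$$

where each coordinate $y_i$ takes both values $0$ and $L_i$ on $\Pi$. Choose $\theta$ so that the vector $c$ with $c_i=\min(L_i/2,\theta)$ has $|c|=n$. Then $c\in\Pi$ and $\theta\ge1$.

**Lemma 3.1.** A $(9/8)$-test set can be listed in $2^{O(n)}$ steps.

**Proof:** Let $T$ consist of the vertices of $\Pi$ and the points of $\Pi$ of the form $(b\circ c+\beta c)/9$, where $b$ is a nonnegative integer vector with $|b|\le25n$. The scalar $\beta$ is determined by $b$, so there are at most $n2^n+\binom{26n}{n}$ points. By convexity, $\max_T\phi=\max_\Pi\phi$.

Let $a\in\Pi$ minimize $\phi$, and put $b_i=\lceil8a_i/c_i\rceil$. Since $a_i/c_i\le2+a_i$, we have $|b|\le25n$. Also $8a\le b\circ c\le8a+c$. Hence, for some $\beta\in[0,1]$, the vector $a'=b\circ c+\beta c-8a$ has level $n$. It satisfies $0\le a'\le2c\le L$, so $a'\in\Pi$ and $(8a+a')/9\in T$. Therefore $\min_T\phi\le\frac89\min_\Pi\phi+\frac19\max_T\phi$, which is (3.1). □

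For large $\rho$ we need two lemmas. The first is a variant of the approximation of a ball by a polytope with few vertices (Kochol [16], Brieden et al. [4]; see Barvinok [2] for general convex bodies). Its case $t=1$ corresponds to an estimate in [8]. The proof uses the fourth moment method [3].

**Lemma 3.2.** For each integer $t$ with $1\le t\le n$, one can list in $2^t n^{O(1)}$ steps a family $\mathcal H$ of subsets of $[n]$, including $\emptyset$ and $[n]$, such that for all $\alpha\in\mathbb R^n$ and $\tau\in[0,1]^n$,

$$(3.3)\qquad \sum_i|\alpha_i|\tau_i\le10\Big(1+\sqrt{|\tau|/t}\Big)\max_{H\in\mathcal H}\Big|\sum_{i\in H}\alpha_i\Big|.$$

**Proof:** We use two explicit sample spaces of polynomial size. The first consists of maps $\pi:[n]\to[t]$ under which any two distinct indices collide with probability at most $1/t$ [5]. The second consists of vectors $\xi\in\{\pm1\}^n$ with 4-wise independent uniform coordinates [1]. Let $\mathcal H$ contain $\emptyset$, $[n]$ and all sets $\{i\mid\xi_i\sigma_{\pi(i)}=1\}$ with $\sigma\in\{\pm1\}^t$. This family is closed under complements. Let $W$ be the maximum in (3.3).

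Fix $\pi$, and put $X_b=\sum_{\pi(i)=b}\alpha_i\xi_i$. A suitable choice of $\sigma$ gives $\sum_b|X_b|\le2W$ for every $\xi$. Since $\mathbb EX_b^4\le3(\mathbb EX_b^2)^2$, Hölder's inequality gives $\mathbb E|X_b|\ge(\mathbb EX_b^2/3)^{1/2}$. Thus, for every $\pi$,

$$(3.4)\qquad \sum_{b=1}^t\Big(\sum_{\pi(i)=b}\alpha_i^2\Big)^{1/2}\le2\sqrt3\,W.$$

Call $i$ *light* if the sum of $\tau_j$ over $j\ne i$ with $\pi(j)=\pi(i)$ is at most $2|\tau|/t$. By Markov's inequality, each index is light with probability at least $1/2$. So for some $\pi$ the light indices carry at least half of $\sum_i|\alpha_i|\tau_i$. A block $\pi^{-1}(b)$ containing a light index has $\sum\tau_j^2\le1+2|\tau|/t$. Applying the Cauchy–Schwarz inequality in these blocks, and then (3.4), we obtain

$$\tfrac12\sum_i|\alpha_i|\tau_i\le2\sqrt3\,W\sqrt{1+2|\tau|/t}.$$

This implies (3.3). □

Now let $s$ be an integer with $1\le s\le\sqrt n$, and put $t=\lceil n/s^2\rceil$, so that $n\le s^2t\le2n$. Define a family $\mathcal W$ of vectors of three kinds.

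(a) The vectors $L_ie_i$.

(b) Divide $[n]$ into $\lceil n/s\rceil$ consecutive *buckets* of at most $s$ indices each. Take any run of consecutive buckets, and assign them positive integers $b_\beta$ with sum at most $t$. Include the vector equal to $\min(L_i,sb_\beta)$ on each bucket $\beta$ of the run, and zero elsewhere.

(c) Put $L_i'=\min(L_i,s)$. Let $I_0=\{i\mid L_i'\le1\}$ and $I_r=\{i\mid2^{r-1}<L_i'\le2^r\}$ for $1\le r\le\lceil\log s\rceil$. With $n_r$ the size of $I_r$, divide $I_r$ into $\lceil n_r2^r/n\rceil$ parts of at most $\lceil n/2^r\rceil$ indices each. Include $L'\circ1_I$ for each part $I$.

There are $O(n2^t)$ vectors. Each satisfies $0\le w\le L$ and $|w|\le3n$.

**Lemma 3.3.** Every $a\in\Pi$ can be written as $a=\sum_\nu\tau^\nu\circ w^\nu$, where $w^\nu\in\mathcal W$, the vectors $\tau^\nu\in[0,1]^n$ have disjoint supports, and

$$(3.5)\qquad \sum_\nu\Big(1+\sqrt{|\tau^\nu|/t}\Big)\le21s.$$

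**Proof:** We treat three groups of indices separately. Each $\tau^\nu$ is supported on the group being treated.

Group 1: $a_i>st$. There are at most $n/(st)\le s$ such indices. Use one vector of kind (a) for each. The contribution to (3.5) is at most $2s$.

Group 2: $s<a_i\le st$. There are at most $n/s\le st$ such indices. Let $b_\beta$ be the least positive integer such that $sb_\beta\ge a_i$ for all indices of this group in bucket $\beta$. Then $b_\beta\le t$ and

$$\sum_\beta b_\beta\le\lceil n/s\rceil+n/s\le3st.$$

Cut the sequence of buckets greedily into runs whose $b_\beta$ sum to at most $t$. Two consecutive runs have total more than $t$, so there are at most $7s$ runs. Use the corresponding vectors of kind (b). Since $\sum_\nu|\tau^\nu|\le st$, the Cauchy–Schwarz inequality bounds the contribution by $7s+\sqrt{7s\cdot s}\le10s$.

Group 3: $a_i\le s$. Use the vectors of kind (c), with coefficients $a_i/L_i'$. Their number is at most $\sum_r(1+n_r2^r/n)\le s+2s$. Put $A_r=\sum_{i\in I_r}a_i$. For $r\ge1$, the coefficients on $I_r$ sum to at most $2^{1-r}A_r$. The parts of $I_r$ therefore contribute to $\sum_\nu\sqrt{|\tau^\nu|}$ at most

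$$\sqrt{(1+n_r2^r/n)\,2^{1-r}A_r}\le2^{(1-r)/2}\sqrt n+\sqrt{2n_rA_r/n}.$$

The set $I_0$ has at most one part and contributes at most $\sqrt n$. Using $\sum n_r=\sum A_r=n$ and the Cauchy–Schwarz inequality, we get

$$\sum_\nu\sqrt{|\tau^\nu|}\le\big(1+(2+\sqrt2)+\sqrt2\big)\sqrt n\le6s\sqrt t.$$

This group contributes at most $9s$ to (3.5). □

For $0\le w\le L$ with $|w|\le3n$, define

$$(3.6)\qquad y(w)=\frac w4+\Big(1-\frac{|w|}{4n}\Big)c.$$

Then $y(w)\in\Pi$ and $w/4\le y(w)\le3L/4$.

**Algorithm 1** (The input is a slice $\Pi$ and a number $\rho\ge9/8$.)

Step 1: If $\Pi$ is a single point, return it. Otherwise normalize as in (3.2); the output is understood to be transformed back. If $\rho<3000$, return the set of Lemma 3.1.

Step 2: Set $s\leftarrow\lfloor\min(\rho/3000,\sqrt n)\rfloor$ and $t\leftarrow\lceil n/s^2\rceil$. Let $Y=\{y(w\circ1_H)\mid w\in\mathcal W,\ H\in\mathcal H\}$.

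Step 3: Write each point of $Y$ as a convex combination of at most $n$ vertices of $\Pi$. Let $T$ consist of $Y$ and these vertices.

Step 4: For each $i$, add to $T$ a point of $\Pi$ with $i$-th coordinate $0$, a point of $\Pi$ with $i$-th coordinate $L_i$, and their midpoint. Return $T$.

**Theorem 3.4.** Algorithm 1 lists a $\rho$-test set in $2^{O(n/\rho^2)}n^{O(1)}$ arithmetic steps.

**Proof:** [Correctness] By Lemma 3.1 we may assume $\rho\ge3000$. Add a constant to $\phi$ so that $\min_T\phi=0$, and put $\omega=\max_T\phi$. Let $\bar\phi_i$ be the affine function agreeing with $\phi_i$ at $0$ and $L_i$. The function $\kappa_i=\bar\phi_i-\phi_i$ is concave and nonnegative, and it vanishes at both ends. Write $\bar\phi$ and $\kappa$ for the corresponding sums.

Consider the three points added for index $i$ in Step 4. The average of $\phi$ at the two ends exceeds its value at the midpoint by at least $\kappa_i(L_i/2)$, because all other coordinates contribute nonnegative amounts. Hence $\kappa_i(L_i/2)\le\omega$, and concavity gives $\kappa_i\le2\omega$ on $[0,L_i]$.

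At a vertex of $\Pi$, at most one $\kappa_i$ is nonzero. So $0\le\bar\phi\le3\omega$ at the vertices used in Step 3. Since $\bar\phi$ is affine and $\phi\ge0$ on $Y$,

$$(3.7)\qquad 0\le\bar\phi(y)\le3\omega\quad\text{and}\quad\kappa(y)\le3\omega\qquad(y\in Y).$$

Note that $c=y(0)\in Y$. Let $\gamma$ be the gradient of $\bar\phi$, and put $\alpha_i=\gamma_i-\gamma\cdot c/n$. Then $\bar\phi(y)-\bar\phi(c)=\alpha\cdot y$ on $\Pi$, and $\alpha\cdot c=0$. By (3.6) and (3.7), $|\alpha\cdot(w\circ1_H)|\le12\omega$ for all $w\in\mathcal W$ and $H\in\mathcal H$. Lemma 3.2, applied to $\alpha\circ w$, gives

$$(3.8)\qquad |\alpha\cdot(\tau\circ w)|\le120\,\omega\Big(1+\sqrt{|\tau|/t}\Big)\qquad(\tau\in[0,1]^n).$$

Moreover, $y(w)=\frac14(\tau\circ w)+\frac34a'$ for some $a'$ with $0\le a'\le L$. Since $\kappa$ is concave and nonnegative on this box,

$$(3.9)\qquad \kappa(\tau\circ w)\le4\kappa(y(w))\le12\omega.$$

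Now decompose any $a\in\Pi$ by Lemma 3.3. The supports are disjoint, so $\kappa(a)=\sum_\nu\kappa(\tau^\nu\circ w^\nu)$. By (3.5), (3.8) and (3.9),

$$\phi(a)=\bar\phi(c)+\alpha\cdot a-\kappa(a)\ge-132\cdot21\,s\omega.$$

Thus $\max_T\phi-\phi(a)\le3000s\omega\le\rho\omega$.

[Computational Complexity] If $\rho<3000$, Lemma 3.1 gives the bound. Otherwise $t=O(1+n/\rho^2)$, the set $Y$ has at most $4^tn^{O(1)}$ points, and each needs polynomial work. □

## 4. Algorithm 2

In this section we start from a feasible point $y^0$ of level $k$ and look for a feasible point of level $k+1$. We are also given an index $m$, the *pivot*, and an integer $a\ge0$. The $m$-th coordinate is confined between $y_m^0$ and $a$.

A rejection leads to two increments, one larger than the other. This alone does not tell us which of the two activities should be restricted. One further test, involving the pivot, makes the decision.

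**Algorithm 2** (The input is $y^0,m,a$ and an integer $g\ge1$.)

Step 1 [Initialization]: Set $l_i\leftarrow0$ and $u_i\leftarrow k$ for $i\ne m$. Set $l_m\leftarrow\min(y_m^0,a)$, $u_m\leftarrow\max(y_m^0,a)$ and $\rho\leftarrow9(g+1)/16$.

Step 2 [Test the box]: Use Algorithm 1 to list a $\rho$-test set $T$ of

$$\Pi'=\Pi\big(\tfrac14y^0+\tfrac34l,\ \tfrac14y^0+\tfrac34u,\ k\big).$$

Call PROBE($y$) for each $y\in T$. If a success occurs, return it. If all points pass, halt with failure. Otherwise let $q$ be a rejection.

Step 3 [Find an exchange]: Join $y^0$ to $q$ by a coordinatewise monotone path with steps of the form $e_i-e_j$, always using the least available indices. By bisection, find consecutive points $p$ and $p+e_i-e_j$ on the path such that the first is feasible and the second is not.

Step 4 [Shrink the box]: Test $p+e_m-e_j$. If it is feasible, set $u_i\leftarrow p_i$. Otherwise set $l_j\leftarrow p_j$. Return to Step 2.

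Put $\underline\mu=d_m(l_m)$ and $\bar\mu=d_m(u_m)$.

**Lemma 4.1.** Algorithm 2 executes Step 4 at most $O(n\log(k+2))$ times. It never changes $l_m$ or $u_m$, and it maintains $l\le y^0\le u$. For $i\ne m$ it also maintains

$$(4.1)\qquad u_i=k\ \text{ or }\ d_i(u_i)>\underline\mu,\qquad\text{and}\qquad l_i=0\ \text{ or }\ d_i(l_i-1)<\bar\mu.$$

**Proof:** The point $q$ is a rounding of some $y\in\Pi'$, so the whole path lies in the integer box $[l,u]$. The point $p^-=p-e_j$ is the coordinatewise minimum of two points of the path, and also lies in this box. Hence $\mu=d_m(p_m^-)$ belongs to $[\underline\mu,\bar\mu]$. Step 3 gives

$$z(p^-)+d_j(p_j-1)\le R<z(p^-)+d_i(p_i).$$

Step 4 tests whether $z(p^-)+\mu\le R$. If so, then $i\ne m$ and $d_i(p_i)>\mu$. If not, then $j\ne m$ and $d_j(p_j-1)<\mu$. This proves (4.1).

By monotonicity of the path,

$$y_i^0\le p_i\le q_i-1<y_i\le y_i^0+\tfrac34(u_i-y_i^0).$$

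An update of $u_i$ thus keeps $y^0$ in the box and reduces the integer $u_i-y_i^0$ to less than $3/4$ of its value. An update of $l_j$ does the same to $y_j^0-l_j$. The bound on the number of updates follows. □

For the analysis, assume $N^*\ge k+g+1$. Put $\hat x=x^{(k)}$, $\lambda=\lambda_k$ and $\Gamma=R-z(\hat x)$. Proposition 2.1 gives

$$(4.2)\qquad \Gamma\ge(g+1)\lambda.$$

Define

$$h_i(b)=f_i(b)-f_i(\hat x_i)-\lambda(b-\hat x_i),\qquad h(y)=\sum_ih_i(y_i).$$

By (2.2), each $h_i$ is convex and nonnegative, and $h_i(\hat x_i)=0$. At level $k$ we have $z(y)=R-\Gamma+h(y)$. In particular, $h(y)\le\Gamma$ for feasible $y$ of level $k$.

Let $[l,u]$ be the box when Algorithm 2 stops. Let $\bar x$ be the point of this box that is nearest to $\hat x$ in each coordinate, and put

$$(4.3)\qquad E=\|\bar x-\hat x\|_1,\qquad M^0=\tfrac12\|y^0-\hat x\|_1,\qquad \eta=\max(\bar\mu-\lambda,\ \lambda-\underline\mu).$$

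**Lemma 4.2.** Suppose $N^*\ge k+g+1$. If $8E\le M^0$ and $8\eta E\le\Gamma$, then Algorithm 2 has stopped with a success.

**Proof:** If $\bar x_i>\hat x_i$, then $\bar x_i=l_i>0$ and $d_i(l_i-1)\le\bar\mu$. If $\bar x_i<\hat x_i$, then $\bar x_i=u_i<k$ and $d_i(u_i)\ge\underline\mu$. These statements follow from (4.1) for $i\ne m$, and from monotonicity of $d_m$ for $i=m$. Consequently all increments between $\bar x_i$ and $\hat x_i$ are within $\eta$ of $\lambda$, and

$$h(\bar x)\le\eta E\le\Gamma/8.$$

We next correct the level of $\bar x$. Suppose $|\bar x|\ge k$; the other case is symmetric. Each $\bar x_i$ lies between $\hat x_i$ and $y_i^0$. On $S=\{i\mid y_i^0<\hat x_i\}$, replace $\bar x_i$ by $(1-\theta)\bar x_i+\theta y_i^0$. At $\theta=1/8$, the total deficit from $\hat x$ on $S$ is at least $M^0/8\ge E$, while the total excess outside $S$ is at most $E$. So some $\theta\in[0,1/8]$ gives a point $y^*\in\Pi(l,u,k)$. By convexity and nonnegativity of the $h_i$,

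$$h(y^*)\le h(\bar x)+\theta h(y^0)\le\Gamma/4.$$

The point $\frac14y^0+\frac34y^*$ lies in $\Pi'$, and its $h$-value is at most $7\Gamma/16$. By (4.2),

$$(4.4)\qquad \min_{\Pi'}z\le R-\tfrac9{16}\Gamma\le R-\rho\lambda.$$

If all points of $T$ had passed, (3.1) and Lemma 2.2 would give

$$\min_{\Pi'}z\ge\rho\min_Tz-(\rho-1)\max_Tz>R-\rho\lambda,$$

contradicting (4.4). □

We record two consequences of (2.2) and (4.1). For $i\ne m$ and any $k'\ge0$,

$$(4.5)\qquad \underline\mu\ge\lambda\ \Longrightarrow\ u_i\ge\hat x_i,\qquad\qquad \bar\mu\le\lambda_{k'}\ \Longrightarrow\ l_i\le x_i^{(k')}.$$

## 5. Algorithm 3

It remains to find an input to Algorithm 2 that satisfies Lemma 4.2. Starting from any feasible $x$ of level $k$, we generate polynomially many inputs, one of which will do.

Let $D$ be the set of integers in $[-k,k]$ of the form $s2^b$, where $s$ and $b$ are integers with $|s|\le2000n^2$ and $b\ge0$. It has $O(n^2\log(k+2))$ elements. For $1\le M\le k$,

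$$(5.1)\qquad D\text{ meets every set of at least }M/(1000n^2)\text{ consecutive integers in }[-M,M].$$

Indeed, if the set has $\ell$ elements and $2^b\le\ell<2^{b+1}$, it contains a multiple $s2^b$, and $|s|\le2M/\ell$.

**Subroutine MOVE($x,m,a$):** Set $y\leftarrow x$. While $y_m\ne a$, put

$$\delta=\operatorname{sgn}(a-y_m)\,\lceil|a-y_m|/n\rceil,$$

and replace $y$ by a feasible point $y+\delta(e_m-e_j)$ with $j\ne m$. If there is none, report failure. When $y_m=a$, return $y$.

Each iteration multiplies $|a-y_m|$ by at most $1-1/n$. For $a\in x_m+D$ there are therefore $O(n\log(k+2))$ iterations.

**Subroutine AUGMENT($x$):** If some $x+e_i$ is feasible, return it. Otherwise, for each $m$ and each nonnegative $a\in x_m+D$, run Algorithm 2 from each of the following points $y^0$:

(i) the result of MOVE($x,m,a$), if it does not fail;

(ii) every feasible point $x\pm\Delta(e_m-e_j)$, where $j\ne m$ and $\Delta\le k$ is a power of two.

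Return the first success. If there is none, report failure.

**Lemma 5.1.** If $N^*\ge k+g+1$, then AUGMENT returns a feasible point of level $k+1$.

**Proof:** If $x=\hat x$, some $x+e_i$ is feasible. Otherwise put

$$v=x-\hat x,\qquad M=\tfrac12\|v\|_1,\qquad B=M-\max_i|v_i|.$$

The positive and the negative entries of $v$ each have total absolute value $M$. Hence $1\le M\le k$ and $B\ge0$. We verify the two conditions of Lemma 4.2 for one of the runs.

**Case 1:** $M\le100n(B+1)$. Put $r=\lfloor B/9\rfloor$. Among $j_k,\dots,j_{k+r}$, some index $m$ occurs at least $(r+1)/n\ge M/(900n^2)$ times. The values $x_m^{(k+\nu)}$ with $0\le\nu\le r$ and $j_{k+\nu}=m$ are consecutive integers. Each satisfies

$$(5.2)\qquad |x_m^{(k+\nu)}-x_m|\le M-B+\nu\le M-8\nu.$$

By (5.1), one of them lies in $x_m+D$. Fix this $\nu$, and put

$$x'=x^{(k+\nu)},\qquad a=x_m',\qquad \mu=d_m(a)=\lambda_{k+\nu}.$$

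Since $x'\ge\hat x$ and $|x'|=k+\nu$,

$$(5.3)\qquad \sum_j(x_j-x_j')^+\ge M-\nu\ge8\nu.$$

We first show that MOVE($x,m,a$) does not fail. Let $y$ be its current point.

Suppose $y_m>a$. As $a\ge\hat x_m$ and $|y|=|\hat x|$, we have $\sum_{j\ne m}(\hat x_j-y_j)^+\ge y_m-a$. So some $j\ne m$ has $\hat x_j-y_j\ge|\delta|$. The exchange with this $j$ removes increments that are at least $\lambda$ and adds increments that are at most $\lambda$. It preserves feasibility.

Suppose $y_m<a$. Then $x_m\le y_m<x_m'$, and the other coordinates have decreased by $y_m-x_m$ in total. By (5.3) and (5.2),

$$\sum_{j\ne m}(y_j-x_j')^+\ge M-\nu-(y_m-x_m)\ge a-y_m.$$

So some $j\ne m$ has $y_j-x_j'\ge\delta$. The exchange with this $j$ removes increments that are at least $\mu$ and adds increments that are at most $\mu$, by (2.2) for $x'$. It also preserves feasibility.

Let $y^0$ be the result. As $\|y^0-x\|_1\le2|a-x_m|$, (5.2) gives $M^0\ge8\nu$. In this run $l_m=u_m=a$ and $\underline\mu=\bar\mu=\mu\ge\lambda$. By (4.5), $u\ge\hat x$ and $l\le x'$. Hence $\hat x\le\bar x\le x'$ and $E\le\nu$, so $8E\le M^0$.

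Finally, $\eta=\mu-\lambda$. Each unit counted in (5.3) has increment at least $\mu$, and contributes at least $\eta$ to $h(x)$. Thus $8\eta E\le8\eta\nu\le h(x)\le\Gamma$.

**Case 2:** $M>100n(B+1)$. Choose $m$ with $|v_m|=M-B$, and put $\sigma=\operatorname{sgn}v_m$. Choose $j$ with $-\sigma v_j\ge M/n$, and a power of two $\Delta$ with $M/(4n)<\Delta\le M/(2n)$. The point

$$y^0=x-\sigma\Delta(e_m-e_j)$$

lies between $x$ and $\hat x$ in every coordinate. Hence $h(y^0)\le h(x)$, and $y^0$ is a feasible point of type (ii). Also $M^0=M-\Delta\ge\Delta$.

There are at least $M/(200n)$ consecutive integers $a$ with

$$1\le\sigma(a-\hat x_m)\le M/(100n).$$

They lie strictly between $\hat x_m$ and $y_m^0$. By (5.1), one of them is in $x_m+D$. Consider the run with this $a$.

If $\sigma=1$, then $\underline\mu\ge\lambda$. By (4.5), $u\ge\hat x$, so $\bar x$ differs from $\hat x$ only where $v_i>0$. Moreover $\eta=d_m(y_m^0)-\lambda$, and the $\Delta$ increments between $y_m^0$ and $x_m$ are at least $\lambda+\eta$.

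If $\sigma=-1$, then $\bar\mu\le\lambda$. By (4.5), $l\le\hat x$, so $\bar x$ differs from $\hat x$ only where $v_i<0$. Moreover $\eta=\lambda-d_m(y_m^0)$, and the $\Delta$ increments between $x_m$ and $y_m^0$ are at most $\lambda-\eta$.

For either sign, $\eta\Delta\le h_m(x_m)\le\Gamma$. The coordinates other than $m$ contribute at most $B$ to $E$, and $\bar x_m=a$. Therefore

$$E\le B+\frac M{100n}\le\frac M{50n}\le\frac\Delta8.$$

Both conditions of Lemma 4.2 follow. □

Let $Q_b$ be problem $Q$ with the functions $f_i(2^b\,\cdot)$. A test of $x$ in $Q_b$ is a test of $2^bx$ in $Q$.

**Algorithm 3** (The input is $n$ and an integer $g\ge1$.)

Step 1 [Initialization]: Set $g\leftarrow\min(g,n)$ and $x\leftarrow0$. Find the least integer $b\ge0$ such that $2^be_i$ is infeasible for every $i$.

Step 2: If $b=0$, return $x$. Otherwise set $b\leftarrow b-1$ and $x\leftarrow2x$.

Step 3: Replace $x$ by AUGMENT($x$), applied to $Q_b$, until this subroutine fails. Return to Step 2.

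**Theorem 5.2.** For every integer $g\ge1$, Algorithm 3 returns a feasible solution of $Q$ with value at least $N^*-g$. It uses $2^{O(n/g^2)}(n\log(N^*+2))^{O(1)}$ tests and steps. The implied constants are absolute.

**Proof:** [Correctness] Let $N_b$ be the optimal value of $Q_b$. After Step 1, $N_b=0$. Doubling a feasible point of $Q_{b+1}$ gives a feasible point of $Q_b$. By Lemma 5.1, Step 3 ends with $|x|\ge N_b-g$. The case $b=0$ is the assertion.

[Computational Complexity] The initial $b$ is $O(\log(N^*+2))$. If $y$ is feasible in $Q_b$, then $\lfloor y/2\rfloor$ is feasible in $Q_{b+1}$, so $N_b\le2N_{b+1}+n$. Thus Step 3 begins with $N_b-|x|\le2g+n\le3n$, and calls AUGMENT $O(n)$ times.

Each call has $k\le N^*$ and runs MOVE and Algorithm 2 polynomially many times. By Lemma 4.1, each run of Algorithm 2 uses polynomially many test sets. Since $\rho=9(g+1)/16$, Theorem 3.4 gives the bound. □

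## 6. Lower Bounds

Consider a randomized algorithm that makes at most $q$ tests. It *has error $g$* on a class of instances if, on each of them, it returns a feasible point of level at least $N^*-g$ with probability at least $1/2$. Part (a) below hides small random perturbations behind a concentration inequality, a standard device in oracle lower bounds (compare [6]). Part (b) hides a single solution, as [18] does for 0-1 variables.

**Theorem 6.1.** Suppose that an algorithm has error $g$ on all instances with $n$ activities and $N^*=N$.

(a) If $N=\lfloor n/2\rfloor$ and $0\le g<N$, then $q+1\ge\frac12\exp\big(N/(2(2g+1)^2)\big)$.

(b) If $N\ge1$ and $g=0$, then $q+1\ge\frac12\binom{N+n-1}{n-1}$.

(c) If $N\ge g\ge0$, then $q+1\ge(n-1)\log\dfrac{N+n-1}{g+n-1}$.

**Proof:** In each part we choose a random instance. By averaging, it suffices to consider a deterministic algorithm that succeeds on it with probability at least $1/2$.

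(a) Put $\varepsilon=(g+\frac12)/N$ and $R=N-g-\frac12$. Group the first $2N$ indices into pairs. Independently in each pair, assign the weights $w_i=1-\varepsilon$ and $w_i=1+\varepsilon$ in random order. Let

$$f_i(b)=w_ib+(R+1)(b-1)^+.$$

If $n$ is odd, let $f_n(b)=(R+1)b$. Only 0-1 vectors supported on the pairs can be feasible. The $N$ lighter units cost exactly $R$, so $N^*=N$.

Define a reference oracle that accepts exactly those 0-1 vectors supported on the pairs that have level at most $N-g-1$. For a fixed 0-1 vector $x$ supported on the pairs, $z(x)=|x|+\varepsilon X$, where $X$ is a sum of at most $N$ independent uniform signs. The two oracles disagree at $x$ only if $X$ deviates by at least $1/(2\varepsilon)$ in a direction determined by $|x|$. By Hoeffding's inequality, this has probability at most

$$\exp\big(-1/(8\varepsilon^2N)\big)=\exp\big(-N/(2(2g+1)^2)\big).$$

Run the algorithm against the reference oracle, and list its at most $q$ tests and its output. If the oracles agree on this list, the true run is the same, and its output is infeasible or has level below $N-g$. The union bound proves (a).

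(b) Choose $x^\circ$ uniformly among the nonnegative integer vectors of level $N$. Let $f_i(b)=b+(b-x_i^\circ)^+/N$ and $R=N$. The feasible points are $x^\circ$ and all vectors of level below $N$. Apply the preceding argument with the reference oracle that accepts exactly the levels below $N$.

(c) With $x^\circ$ as in (b), let $f_i(b)=(b-x_i^\circ)^+$ and $R=0$. The feasible points are those with $x\le x^\circ$. The algorithm has at most $2^q$ outputs, and each is acceptable for at most $\binom{g+n-1}{n-1}$ choices of $x^\circ$. Hence

$$2^{q+1}\ge\prod_{i=1}^{n-1}\frac{N+i}{g+i}\ge\Big(\frac{N+n-1}{g+n-1}\Big)^{n-1}.\qquad\square$$

**Corollary 6.2.** Let $n$ be sufficiently large.

(a) For $1\le g\le\sqrt n$ and $N\ge n^2$, the number of tests needed for error $g$ on the instances with $N^*\le N$ is $\big(2^{n/g^2}\,n\log N\big)^{\Theta(1)}$. This holds for both deterministic and randomized algorithms.

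(b) Error $\lceil\sqrt{n/\log n}\,\rceil$ is attainable in time polynomial in $n$ and $\log(N^*+2)$. Every algorithm with polynomially many tests has worst-case error $\Omega(\sqrt{n/\log n})$, where the constant depends on the polynomial.

**Proof:** The upper bounds are Theorem 5.2. For (a), take the larger of the bounds in Theorem 6.1(a) and (c). For (b), use Theorem 6.1(a), whose instances have $N^*\le n$. □

Convexity without separability would not suffice for these upper bounds. Let $n$ be a multiple of 4, and let $S$ be a random set of $n/2$ indices. Take $R=n$, and let $z(x)$ be the maximum of $nx_i$ for $i\in S$ and $|x|+\frac34nx_i$ for $i\notin S$. This function is convex and nondecreasing. Its feasible points are the 0-1 vectors that are supported on $S$ or have level at most $n/4$. A fixed vector of higher level is feasible with probability at most $2^{-n/4}$. By the reference oracle argument, any error below $n/4$ then requires $2^{\Omega(n)}$ tests.
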